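\documentclass[a4paper,11pt]{article}
\usepackage[square,numbers,sort]{natbib}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\WRad}{\overline{\mathfrak{R}}}
\newcommand{\Sh}{\mathfrak{S}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\nc}{{n_\mathrm{c}}}
\newcommand{\nun}{{n_\mathrm{u}}}
\newcommand{\na}{{n_\mathrm{a}}}
\newcommand{\popt}{p_\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Imitation Learning from Few Confidence Scores}
\author{Claude}
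\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal policy can be imitated from imperfect demonstrations if some of them carry confidence scores.
However, the estimation error bounds of Wu et al.\ (2019) for this problem charge the whole complexity of the discriminator or classifier to the scored demonstrations, however many unlabeled ones are given.
We replace this term by a \emph{shattered Rademacher complexity}, which measures the discriminators only on sets that a model of the confidence can shatter, and weights each point by its margin.
For every convex confidence model and every bounded discriminator class, the resulting bound on the error of the objective is minimax optimal up to a squared logarithm.
It is optimal up to a constant when this complexity decays as $n^{-a}$ with $a<1$.
One estimator attains the bound for all discriminator classes, and it keeps the earlier guarantees, up to a constant, when the confidence model is wrong.
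\end{abstract}

\section{Introduction}
Imitation learning (IL) replaces the design of a reward by the collection of demonstrations.
Generative adversarial imitation learning (GAIL)~\citep{ho} trains an agent until no discriminator in a given class can tell its state-action pairs from the demonstrated ones.
When the demonstrations contain mistakes, the agent reproduces these as well.

Wu et al.~\citep{wu} addressed this difficulty with \emph{confidence scores}, that is, probabilities that a demonstrated pair came from the optimal policy.
Their two methods, 2IWIL and IC-GAIL, use $\nc$ scored and $\nun$ unlabeled demonstrations.
The main statistical guarantees are an estimation error bound for each method \citep[Theorems~4.3 and~4.6]{wu}.
Both bounds contain the Rademacher complexity of the trained class at sample size $\nc$.
Their order therefore stays the same when $\nun$ grows from $\nc$ to infinity.

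A better bound must use some regularity of the confidence function, which we express by a model $\Hc$.
The usual approach would fit the model, correct the fit by held-out residuals, and bound the error by the product of the complexities of $\Hc$ and of the discriminator class $\F$.
This product can be too large by a power of $\nc$, because it ignores where, and on how many points, the fitted confidence can be wrong.

In this work, we identify the quantity that governs the problem.
Take at most $n$ points that $\Hc$ shatters, each with its own margin, and compute the Rademacher average of $\F$ with the margins as weights.
The largest value, divided by $n$, is the \emph{shattered Rademacher complexity} $\Sh_n(\Hc,\F)$.
We prove that residual correction turns the confidence term in both bounds of Wu et al.\ into a weighted average of $\Sh_1,\dots,\Sh_\nc$, plus a term for the error of the model (Theorems~\ref{thm:main} and~\ref{thm:objectives}).
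We then give a lower bound for \emph{each} pair $(\Hc,\F)$ with $\Hc$ convex (Theorem~\ref{thm:minimax}).
It matches the unlabeled term and the model error term up to constants, and the confidence term up to a factor of at most $\log^2(e\nc)$.
It also carries over to the learned policy.

For example, suppose that the confidence is $s$-smooth and the discriminators are $t$-smooth in dimension $d$, with $t<d/2$ and $s+t<d$.
The earlier rate $\nc^{-t/d}$ becomes $\nc^{-(s+t)/d}+\nun^{-t/d}$.
This holds with no assumption on the demonstration distribution and is sharp up to constants.

The main new tool is a structural result (Theorem~\ref{thm:structure}).
It says that the held-out errors of any interpolating function can be partitioned into few shattered sets, with margins proportional to the errors themselves.

\section{Related work}
In this section, we review work on imperfect demonstrations and on estimation from few labels.

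\subsection{Learning from non-optimal demonstrations}
Several methods have followed \citep{wu}.
Zhang et al.~\citep{zhang} learn the confidence jointly with the policy.
Tangkaratt et al.~\citep{tangkaratt} dispense with scores when optimal demonstrations form a majority.
PN-GAIL~\citep{liu} keeps the setting of \citep{wu} and adds a term that uses the non-optimal part of the data.
We are not aware of a minimax analysis of the number of scores in this line of work.

\subsection{Semi-supervised estimation with residual correction}
The form of our estimator is classical.
It is the augmented estimator of Robins et al.~\citep{robins}, which also underlies prediction-powered inference~\citep{angelopoulos}; see \citep{xu} for its efficiency theory.
The same device gives optimal Monte Carlo rates for smooth integrands~\citep{bakhvalov,heinrich}.
The usual analysis passes through the $L_2$ error of the fitted function.
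Together with the optimistic rate of Srebro et al.~\citep{srebro}, it gives a confidence term of order
\begin{equation}\label{eq:product}
\WRad_\nc(\Hc)\,\WRad_\nc(\F)\log^{3/2}\nc
\end{equation}
for a correct model, where $\WRad$ is the worst-case Rademacher complexity.
This is the best general bound that we can assemble from earlier results.
Our term is never larger, up to a logarithmic factor, and can be polynomially smaller.

\subsection{Learning with two function classes}
The closest general theory is that of realizable multiaccuracy, where a function from one class is learned up to the tests in another.
Hu et al.~\citep{hpr} treat a known marginal by metric entropy.
Hu and Peale~\citep{hp} treat arbitrary marginals by the \emph{mutual fat-shattering dimension}, the size of the largest set shattered by both classes.
The idea of measuring two classes on a common set is theirs.
However, that dimension does not determine the rate in our problem.
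It is zero for $\F=\{1\}$, while the confidence term can then be of order $\nc^{-1/2}$ or nearly $\nc^{-1}$, depending on $\Hc$.

For one class, exact labels are studied in agnostic classification by \citep{bendavid} and in realizable regression by \citep{attias,hogsgaard}.
Rademacher averages over subsets of the sample also appear in the optimal agnostic learner of \citep{mathiasen}.
These results concern losses that add over test points, which a supremum over discriminators does not.

\section{Background}
In this section, we recall the two objectives of \citep{wu} and the complexity measures that we need.

\subsection{2IWIL and IC-GAIL}
Let $x\in\X$ denote a state-action pair, and let $p_\theta$ and $\popt$ be the normalized occupancy measures of the agent $\pi_\theta$ and of the optimal policy.
Demonstrations follow $p=\alpha\popt+(1-\alpha)p_\mathrm{non}$.
The confidence of $x$ is $r(x)=\alpha\popt(x)/p(x)$, and $q$ denotes the joint law of a demonstration and its score.
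The first step of 2IWIL minimizes an estimate of the classification risk
\begin{equation}\label{eq:risk}
R(g)=\E_p[\ell(-g(x))]+\E_q[r\,(\ell(g(x))-\ell(-g(x)))]
\end{equation}
over a class $\G$. The discriminator of IC-GAIL maximizes an estimate of
\begin{equation}\label{eq:V}
V(\pi_\theta,D_w)=\E_p[\log(1-D_w)+\log D_w]+\alpha\E_{p_\theta}[\log D_w]-\E_q[r\log D_w].
\end{equation}

\subsection{Rademacher complexity and shattering}
For points $x_1,\dots,x_k$, weights $a\in\mathbb{R}^k$ and independent uniform signs $\varepsilon_i$, let
\[
N_\F(a)=\E_\varepsilon\sup_{f\in\F}\Bigl|\sum_{i=1}^k\varepsilon_ia_if(x_i)\Bigr|.
\]
The Rademacher complexity $\Rad_n(\F)$ is the mean of $N_\F(\one)/n$ over $n$ i.i.d.\ points.
Its worst-case version $\WRad_n(\F)$ is the supremum over all sequences of $n$ points, with repetitions allowed.

\begin{definition}
A class $\Hc$ shatters $x_1,\dots,x_k$ with margins $b_1,\dots,b_k>0$ if there are levels $z_1,\dots,z_k$ such that, for every $\varepsilon\in\{\pm1\}^k$, some $h\in\Hc$ satisfies $\varepsilon_i(h(x_i)-z_i)\ge b_i$ for all $i$.
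\end{definition}
With equal margins this is ordinary fat-shattering~\citep{blw}.
Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $|a|$ is the Euclidean norm.
We assume that suprema are measurable and, as in \citep{wu}, that the optimizers we use exist.

\section{Imitation learning with few confidence scores}
In this section, we first estimate the part of the objectives that involves the scores, and then apply the estimator to 2IWIL and IC-GAIL.
All proofs are in the Appendix.

\subsection{Problem setting}
We observe independent samples
\[
\{(x_i,r_i)\}_{i=1}^{\nc}\overset{\mathrm{i.i.d.}}{\sim}q,\qquad
\{x_{\mathrm{u},i}\}_{i=1}^{\nun}\overset{\mathrm{i.i.d.}}{\sim}p,\qquad 4\le\nc\le\nun.
\]
In \citep{wu} the scores are exact, $r_i=r(x_i)$.
We also allow noisy scores in $[0,1]$ with conditional mean $r(x_i)$.
The scores enter Eqs.~\eqref{eq:risk} and~\eqref{eq:V} through the functional
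\[
\mu(f)=\E_q[rf(x)]=\alpha\E_{\popt}[f].
\]
Our goal is to estimate it in the seminorm $\|\nu\|_\F=\sup_{f\in\F}|\nu(f)|$, where $\F$ is a class of functions bounded in absolute value by $M$.
The learner chooses a nonempty \emph{confidence model} $\Hc\subseteq[0,1]^\X$, which need not contain the true confidence.

\subsection{Residual-corrected estimation}
We fit $\hat h\in\Hc$ to three quarters of the scores and use it to weight the unlabeled data.
The remaining scores, indexed by a set $J$, remove the bias:
\begin{equation}\label{eq:est}
\hat\mu(f)=\frac1\nun\sum_{i=1}^{\nun}\hat h(x_{\mathrm{u},i})f(x_{\mathrm{u},i})+\frac1{|J|}\sum_{i\in J}(r_i-\hat h(x_i))f(x_i).
\end{equation}
Algorithm~\ref{alg} gives the procedure. It does not use $\F$.

\begin{algorithm}[t]
\caption{Residual-corrected estimation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} scored data, unlabeled data, confidence model $\Hc$
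\State Draw a uniformly random set $J\subseteq\{1,\dots,\nc\}$ of size $\lfloor\nc/4\rfloor$
\State Let $\hat h$ be any minimizer of $\sum_{i\notin J}(r_i-h(x_i))^2$ over $h\in\Hc$
\State \textbf{Output:} the functional $\hat\mu$ in Eq.~\eqref{eq:est}
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical analysis}
\begin{definition}
The shattered Rademacher complexity of $(\Hc,\F)$ is
\[
\Sh_n=\Sh_n(\Hc,\F)=\frac1n\sup\bigl\{N_\F(b):\ k\le n,\ \Hc\text{ shatters }x_1,\dots,x_k\text{ with margins }b\bigr\},
\]
where an empty supremum is zero. Its averaged version is
\[
\Sh_n^+=\frac1n\sum_{k=1}^n\Sh_k\log\frac{en}{k}.
\]
\end{definition}

\begin{proposition}\label{prop:basic}
(i) We have $\Sh_n^+\le\Sh_n\log^2(en)$.
If $\Sh_k\le K(n/k)^a\Sh_n$ for all $k\le n$ and some $a\in[0,1)$, then $\Sh_n^+\le2K(1-a)^{-2}\Sh_n$.

(ii) We have $\Sh_n\le\min\{\frac12\WRad_n(\F),\,9\WRad_n(\Hc)\WRad_n(\F)\}$.
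\end{proposition}

Fix $\delta\in(0,1)$ and let $\lambda=\log(e/\delta)$.
The bounds of \citep{wu} are sums of terms of the form
\[
\mathsf{U}_n(\F)=\Rad_n(\F)+M\sqrt{\lambda/n},
\]
one for each sample. We measure the error of the confidence model by
\[
A=\inf_{h\in\Hc}\Bigl\{\|r-h\|_{L_2(q)}+\|r-h\|_{L_\infty(q)}\sqrt{\lambda/\nc}\Bigr\},
\]
where $r$ is the observed score. Thus $A=0$ when the scores are exact and the model is correct.
Our replacement for $\mathsf{U}_\nc(\F)$ is
\begin{equation}\label{eq:C}
\mathsf{E}(\F)=\min\Bigl\{\mathsf{U}_\nc(\F),\ \
\sqrt\lambda\,\Sh^+_\nc(\Hc,\F)+A\Bigl(\WRad_\nc(\F)+M\sqrt{\lambda/\nc}\Bigr)+\frac{M\lambda}{\nc}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $\Hc$, $\F$ and $q$, with probability at least $1-\delta$,
\[
\|\hat\mu-\mu\|_\F\le C\bigl(\mathsf{U}_\nun(\F)+\mathsf{E}(\F)\bigr).
\]
\end{theorem}

The proof rests on the following description of held-out errors.
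Here a set of vectors in $\mathbb{R}^n$ is viewed as a class of functions on $[n]=\{1,\dots,n\}$.

\begin{theorem}\label{thm:structure}
Let $0\in T\subseteq[0,1]^n$, and let $J$ be a uniformly random subset of $[n]$ of a fixed size $m\le n/4$.
There is a nonnegative integer $\kappa=\kappa(J)$, with $\Pr(\kappa\ge k)\le Ce^{-k/256}$ for all $k$, such that the following holds.
For every $t\in T$, the set $\{i\in J:t_i>0\}$ has a partition $U_1,\dots,U_L,K,Z$ with these properties.
\begin{enumerate}
\item[(a)] $T$ shatters each $U_l$ with margins $(ct_i)_{i\in U_l}$, and every nondecreasing $\Phi\ge0$ satisfies
\[
\sum_{l=1}^L\Phi(|U_l|)\le C\sum_{k=1}^n\frac{\Phi(k)}k\log\frac{en}k .
\]
\item[(b)] $K$ has at most $\kappa$ elements.
\item[(c)] $|t\one_Z|\le19\,|t\one_{J^c}|+2^{1-n}\sqrt n$, and $Z$ is empty if $t$ vanishes outside $J$.
\end{enumerate}
\end{theorem}
The partition does not refer to $\F$. This is why one estimator serves all discriminator classes.

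\subsubsection{Minimax optimality}
Let $\mathcal{Q}_\sigma$ be the set of laws $q$ on $\X\times[0,1]$ such that $\|r-h\|_{L_2(q)}\le\sigma$ for some $h\in\Hc$.
In particular, $\mathcal{Q}_0$ consists of exact scores from $\Hc$ with an arbitrary marginal $p$. Define
\[
\Mm_\sigma=\inf_{\widetilde\mu}\sup_{q\in\mathcal{Q}_\sigma}\E\|\widetilde\mu-\mu\|_\F,
\qquad
\Delta_n=\sup_{p,\ h\in\Hc}\E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^nh(x_i)f(x_i)-\E_p[hf]\Bigr|.
\]
The infimum is over all estimators based on the two samples. They may use $\Hc$, $\F$ and $\sigma$, but are not given $\alpha$.
The quantity $\Delta_\nun\le2\WRad_\nun(\F)$ is the error of the sample mean if all unlabeled demonstrations had exact scores.

\begin{theorem}\label{thm:minimax}
Let $\Hc$ be convex, and suppose that its members agree at some point of $\X$.
For every bounded $\F$ and every $\sigma\in\{0\}\cup[2^{-\nc},1/2]$,
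\[
\frac1{28}\bigl(\Delta_\nun+\sigma\WRad_\nc(\F)+\Sh_\nc\bigr)\ \le\ \Mm_\sigma\ \le\ C\bigl(\Delta_\nun+\sigma\WRad_\nc(\F)+\Sh^+_\nc\bigr).
\]
Algorithm~\ref{alg} attains the upper bound, for which no assumption on $\Hc$ is needed.
Without a point of agreement, the lower bound holds with $\Sh_\nc-\Sh_1/\nc$ in place of $\Sh_\nc$.
\end{theorem}
A point of agreement exists if, for instance, one state-action pair is known to be non-optimal.
By Proposition~\ref{prop:basic}, the two sides differ by a factor of at most $C\log^2(e\nc)$, and by a constant factor if $\Sh_k\asymp k^{-a}$ with $a<1$.

\subsection{Residual-corrected 2IWIL and IC-GAIL}
We estimate Eqs.~\eqref{eq:risk} and~\eqref{eq:V} by using $\hat\mu$ for the expectation over $q$, the unlabeled data for that over $p$, and $\na$ i.i.d.\ agent samples for that over $p_\theta$.
Let $\hat g\in\G$ and $D_{\hat w}$ optimize these estimates, and let $g^*\in\G$ and $D_{w^*}$ optimize the true objectives.

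\subsubsection{Theoretical analysis}
The following result improves Theorems~4.3 and~4.6 of \citep{wu}. As in the latter, part~(ii) treats $\alpha$ as given.

\begin{theorem}\label{thm:objectives}
(i) Let $\ell$ be $\rho_\ell$-Lipschitz, with $0\le\ell(\pm g(x))\le M$ for all $g\in\G$ and $x\in\X$.
With probability at least $1-\delta$,
\[
R(\hat g)-R(g^*)\le C\bigl(\mathsf{U}_\nun(\rho_\ell\G)+\mathsf{E}(\rho_\ell\G)\bigr),
\]
where $\mathsf{U}$ and $\mathsf{E}$ are evaluated with this $M$.

(ii) Let $\F_0=\{\log D_w\}_w$ and $\F_1=\{\log(1-D_w)\}_w$ be bounded in absolute value by $M$.
For a fixed $\pi_\theta$, with probability at least $1-\delta$,
\[
V(\pi_\theta,D_{w^*})-V(\pi_\theta,D_{\hat w})\le C\bigl(\mathsf{U}_\nun(\F_0)+\mathsf{U}_\nun(\F_1)+\alpha\mathsf{U}_\na(\F_0)+\mathsf{E}(\F_0)\bigr),
\]
where $\mathsf{U}_\na$ is computed under $p_\theta$.
\end{theorem}
Keeping only the first entry of the minimum in Eq.~\eqref{eq:C} gives back the bounds of \citep{wu} up to a constant.
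(They further bound the complexities of $\F_0$ and $\F_1$ by contraction.)
The improvement is the second entry.

\subsubsection{Guarantee for the learned policy}
We now read $\F\subseteq[-1,1]^\X$ as a class of rewards and assume that it contains the constant $1$.
Let $d_\F(p_1,p_2)=\sup_{f\in\F}|\E_{p_1}f-\E_{p_2}f|$.
For a discount factor $\gamma$, the returns of two policies differ by at most $d_\F/(1-\gamma)$ for every reward in $\F$.
We count only demonstrations here, so expectations under $p_\theta$ are taken as available.

\begin{theorem}\label{thm:policy}
(i) If $\hat\theta$ minimizes $\sup_{f\in\F}|\hat\mu(f)-\hat\mu(1)\E_{p_\theta}f|$, then
\[
d_\F(p_{\hat\theta},\popt)\le\inf_\theta d_\F(p_\theta,\popt)+\frac4\alpha\|\hat\mu-\mu\|_\F .
\]
(ii) Consider the decision process with one state and action set $\X\cup\{\bot\}$, and put $h(\bot)=1$ and $f(\bot)=0$ for all $h\in\Hc$ and $f\in\F$.
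Over instances with exact scores from $\Hc$ and $\alpha\ge1/2$, the worst-case expected $d_\F$-error of every imitation algorithm is at least $\Mm_0/4$.
\end{theorem}
Thus the policy inherits the bound of Theorem~\ref{thm:main}, without knowledge of $\alpha$.
Under the conditions of Theorem~\ref{thm:minimax}, no algorithm, adversarial or not, avoids the term $\Sh_\nc$.

\subsection{Discussion}
\textbf{Role of unlabeled data:}
When the model is correct, the ordinary Rademacher complexity of $\F$ appears only at sample size $\nun$.
The scores pay only for those fluctuations of $\F$ that $\Hc$ leaves undetermined.

\textbf{Role of the confidence model:}
If $\Hc=[0,1]^\X$, then $\Sh_n$ is half the largest value of $N_\F(\one)/n$ on at most $n$ distinct points.
Some model is therefore needed for a gain on continuous spaces.
Convexity cannot simply be dropped from the lower bound, since a general class may encode the identity of each member in the low-order digits of its values~\citep{blw}.

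\textbf{Scope of the lower bounds:}
Theorems~\ref{thm:minimax} and~\ref{thm:policy} hold class by class, for the worst marginal $p$, and concern the uniform error of the objective and the error of the policy.
The excess risk of an optimizer can be smaller for a particular curved loss.
Proposition~\ref{prop:holder} below shows that it is not smaller for Lipschitz losses in general.

\section{Examples}
In this section, we address three questions.
(1) \emph{How large is the gain for smooth classes?}
(2) \emph{Can the confidence term be free of the complexity of the discriminator?}
(3) \emph{Is a logarithmic gap in Theorem~\ref{thm:minimax} necessary?}
Table~\ref{tab} summarizes the first two answers.

\begin{table}[t]
\caption{Order of the confidence term for $t$-smooth discriminators, exact scores and a correct model. Here $n=\nc$, $t<d/2$ and $s+t<d$. Logarithms are omitted in the second row.}\label{tab}
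\centering
\begin{tabular}{lcc}
\toprule
Bound & $s$-smooth confidence & monotone confidence\\
\midrule
Wu et al.~\citep{wu} & $n^{-t/d}$ & $n^{-t/d}$\\
Product bound, Eq.~\eqref{eq:product} & $n^{-\min\{s/d,\,1/2\}-t/d}$ & $n^{-1/2-t/d}$\\
Theorem~\ref{thm:main} & $n^{-(s+t)/d}$ & $n^{-1}\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Smooth confidence}
Let $\mathcal{B}^s$ be the unit ball of the H\"older space of order $s$ on $[0,1]^d$.
\begin{proposition}\label{prop:holder}
Let $\Hc=\{(1+g)/2:g\in\mathcal{B}^s\}$ and $\F=\mathcal{B}^t$, where $0<t<d/2$ and $0<s<d-t$.
With constants depending on $d,s,t$, for all large $\nc$ and all $\nun\ge\nc$,
\[
\Sh_\nc\asymp\Sh^+_\nc\asymp\nc^{-(s+t)/d},\qquad \Mm_0\asymp\nc^{-(s+t)/d}+\nun^{-t/d}.
\]
Moreover, for $\G=\mathcal{B}^t$ and $\ell(z)=\max\{0,1-z\}/2$, every learner with values in $\G$ has worst-case expected excess risk over $\mathcal{Q}_0$ of order at least $\nc^{-(s+t)/d}$, even if $p$ is known.
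\end{proposition}
Hence scoring about $\nun^{t/(s+t)}$ demonstrations gives the same rate as scoring all of them, and a smaller order does not.
For Lipschitz confidence and Wasserstein imitation in dimension $d\ge3$, this number is $\sqrt{\nun}$.

\subsection{Monotone confidence}
\begin{proposition}\label{prop:mono}
Let $\Hc$ consist of the nondecreasing $[0,1]$-valued functions of a known real feature of $x$.
Then $\Sh_n\le M/(2n)$ for every $\F$ bounded by $M$.
\end{proposition}

\subsection{Necessity of a logarithm}
\begin{proposition}\label{prop:log}
There is a pair $(\Hc,\F)$ satisfying the conditions of Theorem~\ref{thm:minimax} such that $\Sh_\nc=1/(2\nc)$ and $\Mm_0\ge c\,\Sh_\nc\log\nc$ for all large $\nc$, whatever $\nun$ is.
\end{proposition}

\section{Conclusion}
We showed that the cost of confidence scores in imitation learning is governed by the Rademacher complexity of the discriminators on sets shattered by the confidence model.
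This sharpens the estimation error bounds of 2IWIL and IC-GAIL, and gives nearly matching minimax bounds for every convex model and every bounded discriminator class.
We have not closed the gap completely: the largest possible factor between the minimax confidence term and $\Sh_\nc$ lies between $\log\nc$ and $\log^2\nc$.
A characterization for each fixed demonstration distribution also remains open.

\appendix

\section{Proof for residual-corrected estimation}

\subsection{Preliminaries}
Write $Y(a)=\sup_{f\in\F}|\sum_i\varepsilon_ia_if(x_i)|$, so that $N_\F(a)=\E_\varepsilon Y(a)$.
Write $\|\cdot\|_\lambda$ for the $L_\lambda$ norm of a random variable. We use three published facts.
\begin{enumerate}
\item[(F1)] $N_\F$ is a seminorm that depends only on the $|a_i|$ and is nondecreasing in each of them.
If $\phi$ is $\rho$-Lipschitz and $\phi(0)=0$, then $N_{\phi\circ\G}(a)\le2\rho N_\G(a)$ \citep[Theorems~4.4 and~4.12]{lt}.
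\item[(F2)] For $\lambda\ge1$ we have $\|Y(a)\|_\lambda\le N_\F(a)+C\sqrt\lambda\,v(a)$, where $v(a)^2=\sup_f\sum_ia_i^2f(x_i)^2$.
This is the integrated form of \citep[Theorem~4.7]{lt}.
Clearly $v(a)\le M|a|$, and Khintchine's inequality $\E|\sum_i\varepsilon_iy_i|\ge|y|/\sqrt2$ gives $v(a)\le\sqrt2N_\F(a)$.
\item[(F3)] There are universal $c_0\in(0,1)$ and $C_0\ge1$ with the following property.
If a class of $[0,1]$-valued functions shatters no more than $D$ points with all margins equal to $c_0$, then it has a $1/32$-net of size at most $e^{C_0D}$ in $L_2(\nu)$, for every probability measure $\nu$.
This is \citep[Theorem~1]{mv} at a fixed scale.
\end{enumerate}

\begin{lemma}\label{lem:rep}
For any $k\le n$ points and any $a\in\mathbb{R}^k$, we have $N_\F(a)\le3\sqrt n\,\WRad_n(\F)\,|a|$.
\end{lemma}
\begin{proof}
Let $|a|=1$ and repeat $x_i$ exactly $k_i=\lceil na_i^2\rceil$ times.
The new sequence has length at most $2n$, so $N_\F(\one)\le2n\WRad_n(\F)$ on it.
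Let $s_i$ be the sum of the signs attached to the copies of $x_i$.
The $s_i$ are independent and symmetric, and $\E|s_i|\ge\sqrt{k_i/2}\ge|a_i|\sqrt{n/2}$.
By Jensen's inequality and (F1),
\[
2n\WRad_n(\F)\ge\E N_\F\bigl((|s_i|)_i\bigr)\ge N_\F\bigl((\E|s_i|)_i\bigr)\ge\sqrt{n/2}\,N_\F(a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $C_1=\lceil2048C_0\rceil$, and let $D\ge1$ be an integer.
Let $\Psi$ be a class of $[0,1]$-valued functions on a finite set $B$ that shatters no more than $D$ points with margins $c_0$.
Then there is a multiset $W$ of $C_1D$ elements of $B$ such that, for every $\psi\in\Psi$, the average of $\psi$ over $W$ exceeds its average over $B$ by at most $1/8$.
\end{lemma}
\begin{proof}
Draw the elements of $W$ independently and uniformly.
Apply symmetrization, (F3) for the empirical measure, and the maximal inequality for a finite class.
The expected largest excess is then at most $2\bigl(1/32+\sqrt{2C_0D/(C_1D)}\bigr)\le1/8$.
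\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}
\begin{proof}
(i) The sequence $k\Sh_k$ is nondecreasing, so $\Sh_n^+\le\Sh_n\sum_{k\le n}k^{-1}\log(en/k)\le\Sh_n\log^2(en)$.
Under the additional condition, since $y^{-a}\log(e/y)$ decreases on $(0,1]$,
\[
\Sh_n^+\le K\Sh_n\int_0^1y^{-a}\log(e/y)\,dy=K\Sh_n\Bigl(\frac1{1-a}+\frac1{(1-a)^2}\Bigr).
\]
(ii) Margins are at most $1/2$, which gives the first bound by (F1).
If $\Hc$ shatters the points with margins $b$ and levels $z$, then
$N_\Hc(b)\ge\E\sup_h\sum_i\varepsilon_ib_i(h(x_i)-z_i)\ge|b|^2$.
Lemma~\ref{lem:rep} for $\Hc$ yields $|b|\le3\sqrt n\,\WRad_n(\Hc)$, and the same lemma for $\F$ gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
The proof uses the random split of \citep{vc} and a count of short descriptions, as in sample compression~\citep{lw}.
A description will record only a few indices, and none of the real values at these indices.
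To manage without the values, we compare two independent splits that have the same description.
This step is loosely inspired by the resampling argument of \citep{mossel}.

\begin{proof}
Let $c_1=c_0/2$. Choose a universal $\eta\in(0,1)$ with $\eta(2+\log(2/\eta))\le1/512$, and put
\[
\varphi(k)=\frac{\eta k}{C_1\log(en/k)},\qquad\Gamma=\{0\}\cup\{2^{-j}:1\le j\le n\}.
\]
The function $\varphi$ increases on $[1,n]$, and $\varphi(k)\le k/2$.
For $t\in T$ and a nonempty set $B$ on which $t$ is positive, let $D(t,B)$ be the largest size of a subset of $B$ that $T$ shatters with margins $c_1t_i$.
The vectors $0$ and $t$ shatter each single point of $B$ with margin $t_i/2$, so $D(t,B)\ge1$.

Call $(t,B)$ a \emph{witness for $J$} of level $\tau\in\Gamma$ and size $k=|B|\ge1$ if $t\in T$ and
\begin{equation}\label{eq:witness}
t_i>2\tau\ \text{ for all }i\in B,\qquad
\#\{i\notin J:t_i>\tau\}\le k/16,\qquad
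D(t,B)\le\varphi(k).
\end{equation}
Let $\kappa(J)$ be the largest size of a witness for $J$, or zero if there is none.

\emph{Step 1: a witness has a short description.}
Given a witness $(t,B)$, associate with every $t'\in T$ the function
\[
\psi_{t'}(i)=\min\{1,\max\{0,\,2t'_i/t_i-1\}\},\qquad i\in B.
\]
Suppose that these functions shatter a set with margins $c_0$ and levels $z_i$. Then $c_0\le z_i\le1-c_0$.
The inequality $\psi_{t'}(i)\ge z_i+c_0$ implies $t'_i\ge t_i(1+z_i+c_0)/2$, and $\psi_{t'}(i)\le z_i-c_0$ implies $t'_i\le t_i(1+z_i-c_0)/2$.
So $T$ shatters the same set with margins $c_1t_i$, and the set has at most $D(t,B)$ elements.
Let $W$ be the multiset given by Lemma~\ref{lem:approx}. Its size lies between $1$ and
\[
w=\lfloor\eta k/\Lambda\rfloor,\qquad\text{where }\Lambda=\log(en/k)\ge1.
\]
Now $\psi_{t'}(i)=1$ when $t'_i\ge t_i$, and $\psi_{t'}(i)>0$ only when $t'_i>t_i/2>\tau$.
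Hence, counting the elements of $W$ with multiplicity, every $t'\in T$ satisfies
\begin{equation}\label{eq:spread}
t'_i\ge t_i\text{ on at least half of }W\quad\Longrightarrow\quad\#\{i\in B:t'_i>\tau\}\ge3k/8.
\end{equation}
If a witness of size $k$ exists for some $J$, then $w\ge1$.
There are $\binom{n+w}{w}$ multisets of at most $w$ elements of $[n]$.
Since $y\log(2en/y)$ increases on $(0,n]$,
\begin{equation}\label{eq:count}
|\Gamma|=n+1\le\binom{n+w}w\le\Bigl(\frac{2en}w\Bigr)^w
\le\exp\Bigl(\frac{\eta k}\Lambda\Bigl(\Lambda+\log\frac{2\Lambda}\eta\Bigr)\Bigr)\le e^{k/512}.
\end{equation}

\emph{Step 2: few splits share a description.}
Fix $k$ and $\tau$.
For each $J$ that has a witness of this size and level, select one, $(t^J,B^J)$, together with its multiset $W^J$.
Fix a multiset $W$, let $\mathcal{J}$ be the family of these $J$ with $W^J=W$, and let $\beta=\Pr(J\in\mathcal{J})$.

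For $J,J'\in\mathcal{J}$, say that $J'$ \emph{dominates} $J$ if $t^{J'}_i\ge t^J_i$ on at least half of $W$.
Of any two members of $\mathcal{J}$, equal or not, at least one dominates the other.
If $J'$ dominates $J$, then Eq.~\eqref{eq:spread} for $J$ and the second condition of Eq.~\eqref{eq:witness} for $J'$ give
\[
|B^J\cap J'|\ge\frac{3k}8-\frac k{16}=\frac{5k}{16}.
\]
For a fixed set $B$ of size $k$ and a uniformly random $J'$, the count $|B\cap J'|$ is hypergeometric with $k$ draws and mean at most $k/4$.
By Hoeffding's inequality for sampling without replacement~\citep{hoeffding}, it reaches $5k/16$ with probability at most $e^{-2k/16^2}=e^{-k/128}$.
Taking $J$ and $J'$ independent, we obtain
\[
\beta^2\le2\Pr(J,J'\in\mathcal{J}\text{ and }J'\text{ dominates }J)\le2\beta e^{-k/128}.
\]
Thus $\beta\le2e^{-k/128}$.
Summing over $W$ and $\tau$ with Eq.~\eqref{eq:count}, a witness of size $k$ exists with probability at most $2e^{-k/256}$.
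Summing over sizes proves the tail bound for $\kappa$.

\emph{Step 3: removing shattered sets.}
Fix $J$ and $t\in T$, and start from $P=\{i\in J:t_i>0\}$. For $\tau\in\Gamma$ let
\[
P_\tau=\{i\in P:t_i>2\tau\},\qquad\nu_\tau=\#\{i\notin J:t_i>\tau\}.
\]
Call $\tau$ \emph{active} if $|P_\tau|>\max\{\kappa,16\nu_\tau\}$.
While some level is active, take the smallest active $\tau$ and let $k=|P_\tau|$.
The pair $(t,P_\tau)$ meets the first two conditions of Eq.~\eqref{eq:witness}, but it is not a witness because $k>\kappa$.
So $D(t,P_\tau)>\varphi(k)$.
Choose $U\subseteq P_\tau$ of size $u=\lceil\varphi(k)\rceil$ that is shattered with margins $c_1t_i$, and delete it from $P$.
The deleted sets are $U_1,\dots,U_L$.

An inactive level never becomes active, and $P_\tau$ shrinks as $\tau$ grows.
The next value of $k$ is therefore at most $k-u$, so the integer intervals $(k-u,k]$ of different rounds are disjoint.
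Every $j$ in such an interval satisfies $j\ge u$, because $u\le\lceil k/2\rceil$, and also $\varphi(j)\le\varphi(k)\le u$. Hence
\[
\Phi(u)\le\frac1u\sum_{j=k-u+1}^k\Phi(j)\le\sum_{j=k-u+1}^k\frac{\Phi(j)}{\varphi(j)}.
\]
Adding over the rounds proves (a).

\emph{Step 4: the remainder.}
When no level is active, let $K$ consist of the $\kappa$ indices of $P$ with the largest $t_i$, or of all of $P$ if it has fewer.
Let $Z=P\setminus K$. Then (b) holds, and for every $\tau\in\Gamma$,
\[
\#\{i\in Z:t_i>2\tau\}=\max\{|P_\tau|-\kappa,0\}\le16\nu_\tau .
\]
The case $\tau=0$ shows that $Z$ is empty if $t$ vanishes outside $J$.
Each $t_i>2^{1-n}$ lies in $(2\tau,4\tau]$ for some positive $\tau\in\Gamma$. Therefore
\[
\sum_{i\in Z}t_i^2\le n4^{1-n}+256\sum_{\tau\in\Gamma}\tau^2\nu_\tau\le n4^{1-n}+256\cdot\frac43\sum_{i\notin J}t_i^2,
\]
which gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
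\begin{proof}
Write $n=\nc$ and $m=\lfloor n/4\rfloor\ge n/7$.
By Markov's inequality, a random variable exceeds $e$ times its $L_\lambda$ norm with probability at most $e^{-\lambda}\le\delta$.
It is thus enough to bound the $L_\lambda$ norm of the error.

\emph{Step 1: symmetrization.}
Attach unobserved scores to the unlabeled points, so that they form a sample from $q$.
Let $q_\mathrm{u}$ and $q_J$ be the empirical measures of this sample and of the held-out sample. Then
\[
\hat\mu(f)-\mu(f)=(q_\mathrm{u}-q)(rf)+(q_J-q)\bigl((r-\hat h)f\bigr)-(q_\mathrm{u}-q)\bigl((r-\hat h)f\bigr).
\]
Given $J$ and the data outside $J$, the function $\hat h$ is fixed and both samples are i.i.d.
The measure $q_\mathrm{u}$ is the average of the empirical measures of its subsamples of size $m$.
So the supremum over $f$ of the third term has no larger $L_\lambda$ norm than that of the second.
Let $a_i=(r_i-\hat h(x_i))\one\{i\in J\}$ for $i\in[n]$. Symmetrization gives, for every $\lambda\ge1$,
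\begin{equation}\label{eq:sym}
\bigl\|\,\|\hat\mu-\mu\|_\F\bigr\|_\lambda\le\Bigl\|\sup_f|(q_\mathrm{u}-q)(rf)|\Bigr\|_\lambda+\frac4m\|Y(a)\|_\lambda .
\end{equation}
The first term is at most $C\mathsf{U}_\nun(\F)$, by symmetrization, (F1) and the bounded differences inequality.
Since $|a_i|\le1$, (F1) and (F2) give $\|Y(a)\|_\lambda\le\|N_\F(\one)\|_\lambda+CM\sqrt{\lambda n}$.
By bounded differences this is at most $Cn\mathsf{U}_n(\F)$, which proves the bound with the first entry of Eq.~\eqref{eq:C}.

\emph{Step 2: decomposition of the residual.}
Fix $h_0\in\Hc$ and let $\xi_i=r_i-h_0(x_i)$.
Condition now on all $n$ scored points, so that $J$ is uniform. Apply Theorem~\ref{thm:structure} to the two sets
\[
T^\pm=\bigl\{\bigl(\max\{0,\pm(h(x_i)-h_0(x_i))\}\bigr)_{i\le n}:h\in\Hc\bigr\},
\]
both of which contain $0$.
Let $t^\pm\in T^\pm$ be the vectors of $\hat h$, and let $\kappa$ be the sum of the two random integers.
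We have $a=(\xi-t^++t^-)\one_J$.
Since $\hat h$ is a least squares fit, the triangle inequality gives $|t^\pm\one_{J^c}|\le2|\xi|$.

If $T^+$ shatters a set with margins $b$ and levels $z$, then $z_i\ge b_i>0$.
So $\Hc$ shatters the corresponding points with the same margins, at levels $h_0(x_i)+z_i$.
The same holds for $T^-$ with levels $h_0(x_i)-z_i$.
Thus, with $\Phi(k)=k\Sh_k$, each piece $U_l$ satisfies $N_\F(t^\pm\one_{U_l})\le\Phi(|U_l|)/c_1$.
A single point with $t_i^\pm>0$ is shattered with margin $t_i^\pm/2$, so $t_i^\pm\sup_f|f(x_i)|\le2\Sh_1$.

Collect the contributions of the sets $U_l$ in $a'$, those of the sets $K$ in $a''$, and those of the sets $Z$, together with $\xi\one_J$, in $a'''$.
Then $a=a'+a''+a'''$ and
\begin{equation}\label{eq:three}
N_\F(a')\le Cn\Sh_n^+,\qquad Y(a'')\le2\Sh_1\kappa,\qquad|a'''|\le77|\xi|+2^{2-n}\sqrt n .
\end{equation}
Moreover, $a'''=0$ if $\xi=0$.

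\emph{Step 3: moments.}
Apply (F2) over the signs, with $v(a')\le\sqrt2N_\F(a')$ and $v(a''')\le M|a'''|$, and use Lemma~\ref{lem:rep} for $N_\F(a''')$.
Taking the $L_\lambda$ norm over the data and $J$ then gives
\[
\|Y(a)\|_\lambda\le C\sqrt\lambda\,n\Sh_n^++2\Sh_1\|\kappa\|_\lambda
+C\bigl(\sqrt n\,\WRad_n(\F)+M\sqrt\lambda\bigr)\bigl(\|\,|\xi|\,\|_\lambda+2^{-n}\sqrt n\bigr).
\]
Here $\|\kappa\|_\lambda\le C\lambda$ and $\Sh_1\le M/2$. The terms containing $2^{-n}$ add up to at most $CM\lambda$.

Let $\sigma$ and $\zeta$ be the $L_2(q)$ and $L_\infty(q)$ norms of $r-h_0$.
If $\zeta>0$, the inequality $e^y\le1+2y$ on $[0,1]$ gives $\E\exp(|\xi|^2/\zeta^2)\le\exp(2n\sigma^2/\zeta^2)$.
Hence $\Pr(|\xi|^2>2n\sigma^2+\zeta^2y)\le e^{-y}$ for $y\ge0$, and
$\|\,|\xi|\,\|_\lambda\le C(\sigma\sqrt n+\zeta\sqrt\lambda)$.
This also holds when $\zeta=0$.
Substituting into Eq.~\eqref{eq:sym} and taking the infimum over $h_0$ proves the bound with the second entry of Eq.~\eqref{eq:C}.
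\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
All three lower bounds use the classical argument that unobserved signs cannot be estimated~\citep{bakhvalov}.

\begin{lemma}\label{lem:lower}
Let $\mu_\varepsilon=v_0+\sum_{i=1}^k\varepsilon_iv_i$, where the $v_i$ are functionals on $\F$ and $\varepsilon$ is uniform on $\{\pm1\}^k$.
Let $\omega$ be a random element independent of $\varepsilon$ that determines a set $I\subseteq[k]$, with $\Pr(i\in I)=\beta$ for all $i$.
If $\widetilde\mu$ is a function of $\omega$ and $(\varepsilon_i)_{i\notin I}$, then
\[
\E\|\widetilde\mu-\mu_\varepsilon\|_\F\ge\E\Bigl\|\sum_{i\in I}\varepsilon_iv_i\Bigr\|_\F\ge\beta\,\E\Bigl\|\sum_{i=1}^k\varepsilon_iv_i\Bigr\|_\F .
\]
\end{lemma}
\begin{proof}
Flipping all signs in $I$ preserves the joint law and leaves $\widetilde\mu$ unchanged, while it moves $\mu_\varepsilon$ by $2\sum_{i\in I}\varepsilon_iv_i$.
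The triangle inequality gives the first bound.
The second is Jensen's inequality over $I$ for fixed $\varepsilon$.
\end{proof}

\begin{proof}[Proof of the theorem]
Write $n=\nc$.

\emph{Upper bound.}
Let $q\in\mathcal{Q}_\sigma$ and choose $h_0$ with $\|r-h_0\|_{L_2(q)}\le\sigma$, so that $\E|\xi|\le\sigma\sqrt n$.
Use Eq.~\eqref{eq:sym} with $\lambda=1$.
In its first term, write $r=h_0+(r-h_0)$.
For the second summand, pass to subsamples of size $n$, symmetrize, and apply Lemma~\ref{lem:rep}.
This bounds the first term by $\Delta_\nun+6\sigma\WRad_n(\F)$.
By Eq.~\eqref{eq:three} and Lemma~\ref{lem:rep}, the second term is at most
\[
C\bigl(\Sh_n^++\Sh_1/n+(\sigma+2^{-n})\WRad_n(\F)\bigr).
\]
We have $\Sh_1/n\le\Sh_n^+$. If $\sigma=0$, the last summand is absent because $a'''=0$. Otherwise $2^{-n}\le\sigma$.

\emph{Lower bounds.}
Each construction below has $j\ge2$ slots, each holding a scored point.
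An observation is generated by drawing a slot uniformly, and slot $i$ depends on $\varepsilon$ only through $\varepsilon_i$.
We let $\omega$ consist of the drawn slots and the randomness of the estimator.
A given slot is missed by $j$ draws with probability $(1-1/j)^j\ge1/4$.

\emph{The confidence term.}
Let $\Hc$ shatter $x_1,\dots,x_k$, $k\le n$, with margins $b$ and levels $z$, by functions $h_\varepsilon$.
For every $y\in\mathbb{R}^k$, choosing $\varepsilon$ to be the signs of $y$ gives
\[
\sum_iy_ih_\varepsilon(x_i)\ge\sum_iy_iz_i+\sum_i|y_i|b_i .
\]
By the separation theorem, the convex hull of these $2^k$ value vectors contains the box $\prod_i[z_i-b_i,z_i+b_i]$.
Since $\Hc$ is convex, each vector $(z_i+\varepsilon_ib_i)_i$ is attained exactly by a member of $\Hc$.

Use $n$ slots. Slot $i\le k$ holds $(x_i,z_i+\varepsilon_ib_i)$, and the others hold the point of agreement with its common score.
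The resulting laws lie in $\mathcal{Q}_0$, and the unlabeled data do not depend on $\varepsilon$.
Apply Lemma~\ref{lem:lower} with $v_i(f)=b_if(x_i)/n$ and with $I$ the slots in $[k]$ missed by the scored sample.
It gives $\Mm_\sigma\ge N_\F(b)/(4n)$, and hence $\Mm_\sigma\ge\Sh_n/4$.
Without a point of agreement, fix $\varepsilon_1=1$ and fill the spare slots with copies of slot~$1$.
This lowers $N_\F(b)$ by at most $\Sh_1$.

\emph{The model error term.}
Fix $h\in\Hc$ and any points $x_1,\dots,x_n$.
Since $\sigma\le1/2$, one of $h(x_i)\pm\sigma$ lies in $[0,1]$.
Let slot $i$ hold $x_i$, with this value or $h(x_i)$ as its score according to $\varepsilon_i$.
The laws lie in $\mathcal{Q}_\sigma$, the unlabeled data again do not depend on $\varepsilon$, and $v_i(f)=\pm\sigma f(x_i)/(2n)$.
Hence $\Mm_\sigma\ge\sigma\WRad_n(\F)/8$.

\emph{The unlabeled term.}
Fix $h\in\Hc$ and $p$, and let $j=\nc+\nun$.
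Given points $x_i^+,x_i^-$ for $i\le j$, let slot $i$ hold $(x_i^{\varepsilon_i},h(x_i^{\varepsilon_i}))$.
With $I$ the slots missed by both samples, Lemma~\ref{lem:lower} gives
\[
\Mm_\sigma\ge\frac1{8j}\E_\varepsilon\sup_f\Bigl|\sum_{i\le j}\varepsilon_i\bigl((hf)(x_i^+)-(hf)(x_i^-)\bigr)\Bigr|.
\]
Average over independent $x_i^\pm\sim p$. The signs can then be removed by symmetry.
By Jensen's inequality, integrating out all $x_i^-$, and the $x_i^+$ with $i>\nun$, inside the supremum does not increase the right-hand side.
Since $j\le2\nun$, we get $\Mm_\sigma\ge\Delta_\nun/16$.

Adding the three bounds gives the constant $1/(4+8+16)$.
\end{proof}

\section{Proof for 2IWIL and IC-GAIL}

\subsection{Proof of Theorem~\ref{thm:objectives}}
\begin{proof}
In both parts, the excess of the empirical optimizer is at most twice the uniform error of the estimated objective.

For (i), the class $\F=\{\ell(g)-\ell(-g):g\in\G\}$ is bounded by $M$.
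The map $z\mapsto\ell(z)-\ell(-z)$ is $2\rho_\ell$-Lipschitz and vanishes at zero, so (F1) gives $N_\F\le4N_{\rho_\ell\G}$.
The same comparison follows for $\Rad_n$, $\WRad_n$ and $\Sh_n^+$, and Theorem~\ref{thm:main} bounds the error in the second term of Eq.~\eqref{eq:risk}.
The uniform error in the first term is at most $C\mathsf{U}_\nun(\rho_\ell\G)$, by bounded differences, symmetrization and (F1) applied to $z\mapsto\ell(-z)-\ell(0)$.

For (ii), apply Theorem~\ref{thm:main} with $\F_0$ to the last term of Eq.~\eqref{eq:V}.
The other three sample means are bounded by the corresponding terms $\mathsf{U}$, by bounded differences and symmetrization.
In both parts, the union bound changes $\lambda$ only by a constant factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}
\begin{proof}
(i) Since $\mu(1)=\alpha$, we have $\sup_f|\mu(f)-\mu(1)\E_{p_\theta}f|=\alpha\,d_\F(p_\theta,\popt)$.
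The criterion differs from this by at most $2\|\hat\mu-\mu\|_\F$ for every $\theta$, and the claim follows.

(ii) Given samples from $q\in\mathcal{Q}_0$, replace each observation independently with probability $1/2$ by $\bot$, with score $1$ if it is a scored one.
With one state, every distribution over actions is a normalized occupancy measure.
The new samples therefore come from an imitation instance with exact scores, in which
\[
\alpha=\frac{1+\mu(1)}2,\qquad\E_{\popt}f=z\,\mu(f),\qquad z=\frac1{1+\mu(1)}=1-\popt(\X)\in[\tfrac12,1].
\]
Let an algorithm return the action distribution $\hat p$, and put $D=d_\F(\hat p,\popt)$.
The constant $1\in\F$ extends to the indicator of $\X$, so $\hat z=\max\{1/2,\,1-\hat p(\X)\}$ satisfies $|\hat z-z|\le D$.
For the estimator $\widetilde\mu(f)=\E_{\hat p}[f]/\hat z$ we get
\[
|\widetilde\mu(f)-\mu(f)|\le2\bigl(|\E_{\hat p}f-z\mu(f)|+|z-\hat z|\,|\mu(f)|\bigr)\le4D .
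\]
Hence $\Mm_0\le4\sup_q\E D$.
\end{proof}

\section{Proof for the examples}

\subsection{Proof of Proposition~\ref{prop:holder}}
\begin{proof}
Constants here depend on $d,s,t$.
The logarithm of the covering number of $\mathcal{B}^s$ at scale $y$ in the supremum norm is at most $Cy^{-d/s}$ \citep[Theorem~2.7.1]{vw}.
For $t<d/2$, Dudley's entropy integral then gives $\WRad_k(\mathcal{B}^t)\le Ck^{-t/d}$.
Also, on a regular grid of $k$ points, sums of disjoint smooth bumps show that $\mathcal{B}^s$ attains every pattern of values $\pm ck^{-s/d}$, and likewise for $\mathcal{B}^t$.

Suppose that $\Hc$ shatters at most $k$ points with margins $b_1\ge b_2\ge\cdots$.
The first $j$ points yield $2^j$ functions at mutual distance at least $2b_j$, so $b_j\le Cj^{-s/d}$.
Splitting the indices into the blocks $[2^l,2^{l+1})$ gives
\[
N_\F(b)\le C\sum_{l:\,2^l\le k}2^{-ls/d}\,2^{l(1-t/d)}\le Ck^{1-(s+t)/d}.
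\]
A grid gives the reverse bound, so $\Sh_k\asymp k^{-(s+t)/d}$.
The same order for $\Sh_k^+$ follows from its definition and Proposition~\ref{prop:basic}.

Next, $\Delta_n\le2\WRad_n(\F)\le Cn^{-t/d}$.
For the reverse bound, take $h=1/2$ and $p$ uniform on a grid of $k\in[2n,Cn]$ points.
The function equal to $-ck^{-t/d}$ on the sampled points and to $ck^{-t/d}$ on the other grid points shows that $\Delta_n\ge cn^{-t/d}$.
Since $\Sh_1/\nc=o(\Sh_\nc)$, Theorem~\ref{thm:minimax} gives the order of $\Mm_0$.

For the last claim, note that $R(g)=1/2-\E_q[(r-1/2)g(x)]$ on $\G$.
Let $p$ be uniform on a grid of $k$ points, and let $r(x_i)=1/2+b\varepsilon_i$ with $b=ck^{-s/d}$ and uniform signs.
Then $1/2-R(g^*)\ge cbk^{-t/d}$.
A learner $\widetilde g\in\G$ sees at most $\nc$ of the signs, and the unseen ones contribute zero in expectation. Hence
\[
\E[1/2-R(\widetilde g)]\le\frac bk\,\nc\WRad_\nc(\G)\le Cbk^{-t/d}(\nc/k)^{1-t/d}.
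\]
Taking $k$ of order $\nc$, with $k/\nc$ large enough, leaves an expected excess risk of order $\nc^{-(s+t)/d}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mono}}
\begin{proof}
Order the points of a shattered set by their feature values.
A pattern with $\varepsilon_i=1$ and $\varepsilon_{i+1}=-1$ shows that $z_i+b_i\le z_{i+1}-b_{i+1}$.
The intervals $[z_i-b_i,z_i+b_i]\subseteq[0,1]$ thus have disjoint interiors, and $N_\F(b)\le M\sum_ib_i\le M/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}
\begin{proof}
Let $\X=\{0,1,2,\dots\}$, let $\Hc$ contain all $[0,1]$-valued functions that vanish at $0$, and let $\F$ consist of the indicators of single points.
Then $N_\F(b)=\max_ib_i$ on distinct points, so $\Sh_n=1/(2n)$.

Write $n=\nc$. Let $p$ be uniform on $\{1,\dots,k\}$ with $k=\lceil2n/\log n\rceil$, and let $r(i)=(1+\varepsilon_i)/2$.
The set $I$ of points missed by the scored sample has expected size $k(1-1/k)^n=n^{1/2-o(1)}$.
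The events $\{i\in I\}$ are pairwise negatively correlated, so $\Pr(I\ne\emptyset)\to1$ by Chebyshev's inequality.
The first inequality of Lemma~\ref{lem:lower} gives $\Mm_0\ge\Pr(I\ne\emptyset)/(2k)\ge c\,n^{-1}\log n$ for large $n$.
\end{proof}

\end{document}
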